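\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Estimation of Optimal Transport Maps from\\ Unpaired Noisy Data in Gaussian Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

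\begin{document}
\maketitle

\begin{abstract}
We ask how much the pairing of inputs and outputs contributes to the estimation of an optimal transport map $T=I+\nabla\phi$ from a Gaussian source on a function space. The outputs carry Gaussian noise of a fixed level, white in the Cameron--Martin coordinates. For strongly monotone maps of bounded transport cost, we compare the total variation distance between noisy outputs with the $L^2$ distance between potentials, up to an arbitrarily small multiple of the distance between the maps. The comparison is two-sided, dimension-free, and requires no smoothness. As a consequence, on any class of such maps that satisfies a reverse Poincar\'e inequality $\|\nabla\phi-\nabla\psi\|\le A\|\phi-\psi\|_2$, every estimator based on $N$ pairs is matched, at every map and up to a constant factor, by an estimator that sees $O(N)$ noisy outputs and no inputs. Under a uniform integrability condition, this inequality is also necessary. It holds whenever the chaos degree is bounded. For the diagonal and block-interaction classes of Jin, Chan and Ghosh, the paired minimax rate $N^{-s/(2s+1)}$ remains the minimax rate without pairing. The constants come from a compactness argument and are not explicit.
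\end{abstract}

\section{Introduction}

A distribution on a function space is often represented as the image of a Gaussian measure under a transport map. The standard example is a map from a Gaussian prior to the posterior of an inverse problem \cite{Stuart}. For the Cameron--Martin cost, the optimal map has the form $T=I+\nabla\phi$, where the potential $\phi$ satisfies a convexity condition \cite{FU}. Jin, Chan and Ghosh \cite{JCG} recently obtained polynomial rates for estimating such maps from independent pairs $(X^{(i)},Y^{(i)})$ with
\begin{equation}\label{eq:model}
Y^{(i)}=T(X^{(i)})+\sigma W^{(i)},\qquad i=1,\dots,N,
\end{equation}
where the input $X^{(i)}$ and the noise $W^{(i)}$ are independent draws from the Gaussian reference. Their estimators regress outputs on inputs, so they depend on the pairing. They make no use of convexity.

In this article, only the outputs $Y^{(1)},\dots,Y^{(N)}$ are observed. This is the usual situation in statistical optimal transport, where nobody records which input produced a given output. The noise now has to be removed by deconvolution. For a general monotone map on the real line, this already reduces the minimax rate to $\log\log N/\log N$ \cite{RW}. One might therefore expect the polynomial rates of \cite{JCG} to depend on the pairing in an essential way.

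Our main result is that convexity can replace the pairing, together with a criterion for when it does. Consider any class of optimal maps that are uniformly strongly monotone and have uniformly bounded cost. Suppose that its centered potentials satisfy
\begin{equation}\label{eq:RP}
\|\nabla\phi-\nabla\psi\|\le A\,\|\phi-\psi\|_2 .
\end{equation}
Then, for every estimator that uses $N$ pairs, there is an estimator that uses $KN$ noisy outputs and has at most $C$ times its risk at every map of the class (Theorem~\ref{thm:transfer}). The constants $K$ and $C$ do not depend on the dimension, on the size of the class, or on any decay across coordinates. The comparison holds map by map, so minimax bounds, oracle inequalities and adaptation properties all carry over. If the normalized squared differences of the maps are uniformly integrable, then \eqref{eq:RP} is also necessary. On convex classes satisfying \eqref{eq:RP}, the two minimax risks are comparable at the same sample size (Theorem~\ref{thm:convex}).

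These statements rest on a stability theorem for Gaussian deconvolution (Theorem~\ref{thm:stability}). Finite-dimensional arguments do not give it. Fourier inversion has constants that grow with the dimension, and the set of maps is not compact. Moment methods face a further obstacle, since a polynomial image of a Gaussian variable need not be determined by its moments. We instead study a hypothetical sequence of counterexamples in new coordinates. These are polynomials of various degrees that become independent Gaussian variables in the limit. Convexity forces the maps to act deterministically on the new coordinates, and the noise acts on each of them separately. The problem then reduces to two uniqueness statements on a single limiting Gaussian space.

We apply the results to three explicit classes from \cite{JCG}. For the diagonal Gaussian class and the nonlinear block-interaction class, the unpaired minimax rate is $N^{-s/(2s+1)}$. For strongly monotone maps of bounded chaos degree and interaction order $q$, the paired and unpaired minimax risks are comparable, and both are $O(N^{-s/(q+2s)})$.

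Estimation of transport maps from noiseless unpaired samples is well developed in finite dimensions \cite{HR,MBNW,DNP}. Ponnoprat and Imaizumi \cite{PI} obtain nearly minimax polynomial rates on a Hilbert cube, also without noise. Chen, Li, Li and Zhang \cite{CLLZ} study polynomial images of a Gaussian vector without convexity. They give algorithms for smoothed instances and show that parameter recovery can require exponentially many samples in the worst case.

With noise, our model is an instance of uncoupled or unlinked regression \cite{RW,BDD}. Rigollet and Weed \cite{RW} ask whether further structure improves their rate and what happens in several dimensions. The closest work is that of Slawski and Sen \cite{SS}. They show that gradients of convex functions on $\R^d$ can be estimated from unlinked data, with logarithmic rates under Gaussian noise. Faster rates are known for vanishing noise \cite{DuMu} and for linear models of fixed dimension \cite{AB}. For linear maps, our stability theorem is closely related to the dimension-free estimates of the total variation distance between Gaussian measures in \cite{DMR}. We know of no earlier dimension-free result of this kind for nonlinear maps.

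Several ingredients of the proofs are borrowed. The decomposition of Gaussian polynomials into nearly Gaussian ones is due, in different forms, to Kane \cite{Kane}, De and Servedio \cite{DS}, and Herry, Malicet and Poly \cite{HMP}. We include a short proof of the version that we need. The passage from potentials to their derivatives is in the spirit of an inequality of Delalande and M\'erigot \cite{DeMe} for convex functions. The estimator is built from pairwise tests, following Le Cam \cite{LeCam} and Birg\'e \cite{Birge}.

Section~\ref{sec:setup} describes the maps and the two experiments. Section~\ref{sec:stability} states the stability theorem, and Section~\ref{sec:risk} compares the risks. Section~\ref{sec:classes} treats the explicit classes, and Section~\ref{sec:discussion} lists what remains open. The longer proofs are in the Supplementary Material.

\section{Setup and observation models}\label{sec:setup}

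\subsection{Gaussian reference and Wiener chaos}

We work in the standardized eigencoordinates of the reference covariance. The reference measure is then $\gamma=N(0,1)^{\otimes\N}$ on $\R^\N$, and the Cameron--Martin space is $\cH=\ell^2$, with norm $|\cdot|$. We write $\nabla$ for the Cameron--Martin gradient, $\mathbb D^{1,2}$ for the associated Sobolev space, $\|\cdot\|_p$ for $L^p$ norms, and $\|\cdot\|$ for the norm of $L^2(\gamma;\cH)$. Total variation is normalized by $\TV(P,Q)=\sup_E|P(E)-Q(E)|$.

Let $\cE_k$ be the $k$th Wiener chaos and $J_k$ the orthogonal projection onto it. The Ornstein--Uhlenbeck generator $L$ equals $-k$ on $\cE_k$, and
\[
\|\nabla h\|^2=\sum_{k\ge1}k\,\|J_kh\|_2^2 .
\]
For centered $h$, this gives the Poincar\'e inequality $\|h\|_2\le\|\nabla h\|$. If $h$ has chaos degree at most $m$, it gives $\|\nabla h\|\le\sqrt m\,\|h\|_2$. We refer to \cite{NP} for Mehler's formula, hypercontractivity and the product formula.

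\subsection{Transport maps and the two experiments}

\begin{definition}
For $0\le\kappa\le1$ and $B>0$, let $\cT(\kappa,B)$ be the set of maps $T=I+\nabla\phi$ such that $\phi\in\mathbb D^{1,2}$, $\E\phi=0$, $\|\nabla\phi\|\le B$, and, for some version of $\phi$ and $\gamma$-a.e.\ $x$, the function
\[
\cH\ni v\longmapsto\phi(x+v)+\tfrac{1-\kappa}{2}|v|^2
\]
is convex. Let $\cT_m(\kappa,B)$ be the subset on which $\phi$ has chaos degree at most $m$.
\end{definition}

Both sets are convex. The case $\kappa=0$ is the convexity condition satisfied by optimal maps \cite{FU}, and $\kappa>0$ adds strong monotonicity. The number $B^2$ bounds the transport cost. The maps may be discontinuous.

\begin{rem}
A map on $\R^d$ is included by letting it act as the identity on the other coordinates, so all results hold on $\R^d$ with constants independent of $d$. Suppose that a target $\pi_1$ on $\R^d$ has a smooth density $e^{-V}$ with respect to $\gamma$, and that $\nabla^2V\preceq\beta I$ with $\beta\ge0$. By the theorems of Caffarelli \cite{Caf} and Talagrand \cite{Tal}, its optimal map belongs to $\cT(\kappa,B)$ with $\kappa=(1+\beta)^{-1/2}$ whenever $2\KL(\pi_1\|\gamma)\le B^2$. The target need not be log-concave.
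\end{rem}

Fix a known noise level $\sigma>0$. Let $X,W\sim\gamma$ be independent and put $Y=T(X)+\sigma W$. We write $P_T$ for the law of $(X,Y)$ and $Q_T$ for the law of $Y$. A \emph{paired estimator} is a measurable function of a sample from $P_T$, and an \emph{unpaired estimator} is a measurable function of a sample from $Q_T$. Both take values in $I+L^2(\gamma;\cH)$. For $p\ge1$, the risk is
\[
r_p(\widehat T,T):=\big(\E_T\|\widehat T-T\|^p\big)^{1/p}.
\]
The Cameron--Martin formula and Pinsker's inequality give
\begin{equation}\label{eq:KL}
\KL(P_T\|P_S)=\frac{\|T-S\|^2}{2\sigma^2},\qquad \TV(Q_T,Q_S)\le\frac{\|T-S\|}{2\sigma}.
\end{equation}

\section{Stability under Gaussian noise}\label{sec:stability}

The question is when the second bound in \eqref{eq:KL} can be reversed. At the identity, the answer is suggested by a direct calculation. Put $\rho=(1+\sigma^2)^{-1/2}$ and perturb $I$ in the direction $\nabla h$, with $h\in\cE_k$. By Mehler's formula, the score of the output is $k\rho^kh(\rho Y)$. The ratio of unpaired to paired Fisher information is therefore $k\sigma^2(1+\sigma^2)^{-k}$. Thus the outputs retain a fixed share of the information at low degrees, where $\|h\|_2$ and $\|\nabla h\|$ are comparable, and almost none at high degrees. The next theorem shows that this distinction persists uniformly over $\cT(\kappa,B)$, for distant as well as nearby maps.

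\begin{theorem}\label{thm:stability}
Fix $0<\kappa\le1$ and $B,\sigma>0$. For every $\eta>0$ there is $C=C(\kappa,B,\sigma,\eta)<\infty$ such that, for all $T=I+\nabla\phi$ and $S=I+\nabla\psi$ in $\cT(\kappa,B)$,
\begin{align}
\|\phi-\psi\|_2&\le C\,\TV(Q_T,Q_S)+\eta\,\|T-S\|,\label{eq:lower}\\
\TV(Q_T,Q_S)&\le C\,\|\phi-\psi\|_2+\eta\,\|T-S\|.\label{eq:upper}
\end{align}
Inequality \eqref{eq:upper} also holds for $\kappa=0$.
\end{theorem}

The proof occupies Sections~\ref{sup:prelim}--\ref{sup:stability}. The remainder is proportional to $\|T-S\|$. It can therefore be absorbed under \eqref{eq:RP}, which turns \eqref{eq:lower} into a Lipschitz bound.

\begin{rem}
Strong monotonicity cannot be dropped from \eqref{eq:lower}. The maps $T_a(x)=(ax_1,x_2,\dots)$ with $0\le a\le1$ lie in $\cT_2(0,1)$. The distances between $T_a$ and $T_0$, and between their potentials, are of order $a$, whereas $\TV(Q_{T_a},Q_{T_0})=O(a^2)$. The gradient structure is needed as well. A small rotation of two coordinates is strongly monotone and has the same output law as the identity.
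\end{rem}

\section{Comparison of paired and unpaired risks}\label{sec:risk}

\subsection{Transfer of risk bounds}

\begin{theorem}\label{thm:transfer}
Let $0<\kappa\le1$ and $\cM\subset\cT(\kappa,B)$. Consider the following properties.
\begin{enumerate}
\item[(P)] There is $A<\infty$ such that \eqref{eq:RP} holds for all $I+\nabla\phi$ and $I+\nabla\psi$ in $\cM$.
\item[(V)] There is $c>0$ such that $\TV(Q_T,Q_S)\ge c\|T-S\|$ for all $T,S\in\cM$.
\item[(R)] There are $K\in\N$ and $C<\infty$ with the following property. For every $N\ge1$, every $p\ge1$ and every paired estimator $\widehat T$ based on $N$ pairs, there is an unpaired estimator $\widetilde T$ based on $KN$ outputs such that
\[
r_p(\widetilde T,T)\le C\,r_p(\widehat T,T)\qquad\text{for every }T\in\cM .
\]
\end{enumerate}
Then (P) and (V) are equivalent, and they imply (R). Under (P), the constants $c$, $K$ and $C$ depend only on $A,\kappa,B,\sigma$. If the family
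\begin{equation}\label{eq:UI}
\big\{\,|T-S|^2/\|T-S\|^2:\ T,S\in\cM,\ T\ne S\,\big\}
\end{equation}
is uniformly integrable under $\gamma$, then all three properties are equivalent.
\end{theorem}

For minimax risks on convex classes, the sample size need not be increased. Let $R_N^{\rm pair}(\cM)$ and $R_N^{\rm unp}(\cM)$ be the infimum of $\sup_{T\in\cM}r_1(\widehat T,T)$ over paired and unpaired estimators, respectively, based on $N$ observations.

\begin{theorem}\label{thm:convex}
Let $0<\kappa\le1$, and let $\cM\subset\cT(\kappa,B)$ be convex and satisfy (P). There is $C=C(A,\kappa,B,\sigma)$ such that, for every $N\ge1$,
\[
R_N^{\rm pair}(\cM)\le R_N^{\rm unp}(\cM)\le C\,R_N^{\rm pair}(\cM).
\]
\end{theorem}

Both results are proved in Section~\ref{sup:risk}. Noise can always be added to the data, so their upper bounds also apply to noiseless samples from the target.

\begin{rem}
Consider the maps that replace $x_1$ by $x_1+a\sin(jx_1)$, where $j\in\N$ and $|a|j\le\frac12$. They lie in $\cT(\frac12,\frac12)$. Their normalized differences are uniformly bounded, because the Gaussian density is bounded below on $[-\pi,\pi]$. Property (P) fails as $j\to\infty$. Hence no constants $K$ and $C$ can compensate for the loss of the pairing on this class.
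\end{rem}

\subsection{An oracle inequality for Hermite sieves}

Every subset of $\cT_m(\kappa,B)$ satisfies (P) with $A=\sqrt m$. Write $\phi=\sum_\alpha c_\alpha H_\alpha$ in the orthonormal Hermite basis.

\begin{corollary}\label{cor:sieve}
Let $0<\kappa\le1$ and $m\ge1$. There is $C=C(m,\kappa,B,\sigma)$ such that, for every $N\ge1$ and every nonempty finite set $\mathcal I$ of multi-indices with $1\le|\alpha|\le m$, some unpaired estimator based on $N$ outputs satisfies
\[
\E_T\|\widetilde T-T\|^2\le C\Big(\frac{|\mathcal I|}{N}+\sum_{\alpha\notin\mathcal I}|\alpha|\,c_\alpha^2\Big)
\qquad\text{for every }T\in\cT_m(\kappa,B).
\]
\end{corollary}

\begin{proof}
We start from the paired estimator of \cite[Theorem~5.2]{JCG}. With $n$ pairs, it estimates $c_\alpha$, for $\alpha\in\mathcal I$, by
\[
\widehat c_\alpha=\frac1{n|\alpha|}\sum_{i\le n}\ip{Y^{(i)}-X^{(i)}}{\nabla H_\alpha(X^{(i)})}.
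\]
The fields $\nabla H_\alpha$ are orthogonal with squared norms $|\alpha|$, so $\widehat c_\alpha$ is unbiased. By Cauchy--Schwarz and hypercontractivity, its variance is at most $(9^{m-1}B^2+\sigma^2)/(n|\alpha|)$. Hence $I+\sum_{\alpha\in\mathcal I}\widehat c_\alpha\nabla H_\alpha$ satisfies the stated bound with $n$ in place of $N$. For $N\ge K$, apply (R) with $p=2$ and $n=\lfloor N/K\rfloor$. For $N<K$, take $\widetilde T=I$.
\end{proof}

In particular, the maps in $\cT_m(\kappa,B)$ that act on $\R^d$ can be estimated from noisy outputs with squared error at most $C\binom{d+m}{m}/N$, with $C$ independent of $d$.

\section{Three explicit classes}\label{sec:classes}

Fix $s>0$. We recall three classes from \cite{JCG}.

The \emph{diagonal Gaussian class} has potentials $\frac12\sum_ka_k(x_k^2-1)$ with $\sum_kk^{2s}a_k^2\le B^2$ and $a_k\ge\underline a$, for a fixed $\underline a\in(-1,0]$. It is contained in $\cT_2(1+\underline a,B)$.

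The \emph{block-interaction class} has potentials $\sum_ja_j[\chi(x_{2j-1},x_{2j})-\E\chi]$, where $\chi(x,y)=\frac13[\cos x+\cos(x+y)]$, $\sum_jj^{2s}a_j^2\le B^2$ and $|a_j|\le a_0$, for a fixed $a_0\in(0,\frac12]$. Since $|\nabla\chi|\le1$ and $\|\nabla^2\chi\|_\op\le1$, it is contained in $\cT(\frac12,B)$. Its chaos degree is infinite. However, the blocks are independent, so \eqref{eq:RP} holds with equality for $A=\|\nabla\chi\|/\|\chi-\E\chi\|_2$.

The \emph{structured Hermite class} $\mathcal C^s_{q,m}(B)$, with $1\le q\le m$, has potentials of chaos degree at most $m$ in which each Hermite term involves at most $q$ coordinates, subject to $\sum_kk^{2s}\|\partial_k\phi\|_2^2\le B^2$. We consider its strongly monotone part.

\begin{corollary}\label{cor:classes}
Fix $\sigma>0$ and the parameters of the classes.
\begin{enumerate}
\item[(i)] For the diagonal class and for the block-interaction class, $R_N^{\rm unp}\asymp N^{-s/(2s+1)}$.
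\item[(ii)] For $\cM=\mathcal C^s_{q,m}(B)\cap\cT(\kappa,B)$ with $0<\kappa\le1$,
\[
R_N^{\rm unp}(\cM)\asymp R_N^{\rm pair}(\cM)\lesssim N^{-s/(q+2s)} .
\]
If $q=1$ and $m\ge2$, both risks are of exact order $N^{-s/(2s+1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each class is convex and satisfies (P), so Theorem~\ref{thm:convex} applies. The paired minimax risk is of order $N^{-s/(2s+1)}$ on the diagonal class \cite[Theorem~4.3 and Section~6.1]{JCG} and on the block class \cite[Theorems~6.2 and~6.3]{JCG}. It is $O(N^{-s/(q+2s)})$ on $\mathcal C^s_{q,m}(B)$ \cite[Theorem~5.2]{JCG}. For $m\ge2$, the class in (ii) contains the diagonal class with $\underline a=0$, which gives the last assertion.
\end{proof}

\section{Discussion}\label{sec:discussion}

With paired data, the rates in Section~\ref{sec:classes} are attained by regression, and optimality of the map plays no role. Without the pairing, optimality is what identifies the map. Under strong monotonicity, bounded cost and (P), it recovers the paired risk up to constants.

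The method has three limitations. First, the proof of Theorem~\ref{thm:stability} gives no bound on its constant. Such a bound would be needed to let the chaos degree grow with $N$, and we make no claim about the growing-degree classes or the two-groups model of \cite{JCG}. Second, the estimator compares all pairs of points in a net and is not computationally efficient. Third, the source is Gaussian and known, and the noise covariance is proportional to the source covariance. It would be useful to know whether \eqref{eq:RP} remains the right criterion for other sources and noise laws.

\clearpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}
\setcounter{equation}{0}

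Section~\ref{sup:prelim} collects preliminary facts. Section~\ref{sup:coordinates} constructs the new coordinates, Section~\ref{sup:limits} computes the limits of maps and observations in them, and Section~\ref{sup:unique} proves the uniqueness statements. Sections~\ref{sup:stability} and~\ref{sup:risk} complete the proofs of the theorems.

\section{Smoothing and differentiation}\label{sup:prelim}

Call a potential \emph{regular} if it has the form $e^{sL}\E[\phi\mid x_1,\dots,x_d]$, with $s>0$, $d\in\N$ and $I+\nabla\phi\in\cT(\kappa,B)$. Conditional expectation and $e^{sL}$ preserve the lower Hessian bound and do not increase $\|\nabla\phi\|$. A regular potential is therefore a smooth function of finitely many coordinates, with Hessian at least $-(1-\kappa)I$, and its map belongs to $\cT(\kappa,B)$. These maps are dense in $\cT(\kappa,B)$ for $\|\cdot\|$. By hypercontractivity, a regular potential and all its derivatives lie in $L^p(\gamma)$ for some $p>2$. This justifies the integrations by parts below.

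Let $g$ be a bounded Borel function and put $G(y)=\E g(y+\sigma W)$. By the Cameron--Martin formula, for $v,v'\in\cH$,
\[
\partial_vG(y)=\sigma^{-1}\E\big[g(y+\sigma W)\ip Wv\big],\qquad
|\partial_{v'}\partial_vG(y)|\le2\sigma^{-2}\|g\|_\infty|v||v'|,
\]
where $\ip Wv=\sum_jW_jv_j\sim N(0,|v|^2)$. For $T\in I+L^2(\gamma;\cH)$ and $v\in L^2(\gamma;\cH)$, define
\begin{equation}\label{eq:Lambda}
\Lambda^\sigma_T(g,v):=\E\big[(\partial_{v(X)}G)(T(X))\big]=\sigma^{-1}\E\big[g(T(X)+\sigma W)\ip W{v(X)}\big].
\end{equation}
It follows that
\begin{equation}\label{eq:Lambda-bounds}
|\Lambda^\sigma_T(g,v)|\le\frac{\|g\|_\infty\|v\|}{\sigma},\qquad
|\Lambda^\sigma_T(g,v)-\Lambda^\sigma_S(g,v)|\le\frac{2\|g\|_\infty\|v\|\,\|T-S\|}{\sigma^2},
\end{equation}
and
\begin{equation}\label{eq:path}
\int g\,d(Q_S-Q_T)=\int_0^1\Lambda^\sigma_{T+t(S-T)}(g,S-T)\,dt .
\end{equation}
We also use the standard consequence of data processing
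\begin{equation}\label{eq:entropy}
P(E)\log\frac1{P'(E)}\le\KL(P\|P')+\log2 ,
\end{equation}
which holds for all probability measures $P,P'$ and all events $E$.

\section{Asymptotically Gaussian coordinates}\label{sup:coordinates}

A bounded sequence $(G_n)$ in $\cE_k$, $k\ge1$, is \emph{indecomposable} if, for each $1\le j<k$,
\begin{equation}\label{eq:indec}
\sup\big\{\E[G_nff']:\ f\in\cE_j,\ f'\in\cE_{k-j},\ \|f\|_2=\|f'\|_2=1\big\}\longrightarrow0 .
\end{equation}
A \emph{coordinate system} consists of integers $k_a\ge1$ and indecomposable sequences $Z_{n,a}\in\cE_{k_a}$, $a\in\N$, such that each $Z_{n,a}$ is a polynomial in finitely many variables and $\E[Z_{n,a}Z_{n,b}]\to\delta_{ab}/k_a$. We write $Z_n=(Z_{n,a})_{a\in\N}$. The system \emph{represents} a bounded sequence $(f_n)$ in $L^2(\gamma)$ if, for every $k$ and $\varepsilon>0$, there is a polynomial $p$ in finitely many variables such that $p(Z_n)$ has chaos degree at most $k$ and
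\[
\limsup_n\|J_kf_n-p(Z_n)\|_2\le\varepsilon .
\]
The following lemma is a qualitative form of the decompositions in \cite{DS,HMP}.

\begin{lemma}\label{lem:coordinates}
Given finitely many bounded sequences in $L^2(\gamma)$, there is a subsequence along which one coordinate system represents all of them.
\end{lemma}

\begin{proof}
Fix a nonprincipal ultrafilter $\mathcal U$ on $\N$. Let $\mathbf E_k$ be the ultrapower of $\cE_k$. This is the Hilbert space of bounded sequences in $\cE_k$, with inner product $\lim_{\mathcal U}\E[f_nf_n']$, modulo null sequences. Put $\mathbf E_{\le k}=\mathbf E_0\oplus\dots\oplus\mathbf E_k$. By hypercontractivity, multiplication is a continuous bilinear map $\mathbf E_{\le j}\times\mathbf E_{\le l}\to\mathbf E_{\le j+l}$. Let $\mathbf I_k\subset\mathbf E_k$ be the subspace of elements that satisfy \eqref{eq:indec} along $\mathcal U$. Let $\mathbf A_k\subset\mathbf E_{\le k}$ be the closed span of $1$ and of all products of elements of $\bigcup_j\mathbf I_j$ whose degrees add up to at most $k$.

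We show by induction that $\mathbf A_k=\mathbf E_{\le k}$. This is clear for $k=0$. Let $G\in\mathbf E_{\le k}$ be orthogonal to $\mathbf A_k$. Since $\mathbf A_k$ contains $\mathbf A_{k-1}=\mathbf E_{\le k-1}$, we have $G\in\mathbf E_k$. For $1\le j<k$, the space $\mathbf A_k$ contains $\mathbf A_j\mathbf A_{k-j}$, and hence $\mathbf E_j\mathbf E_{k-j}$. Choosing near-maximizers in \eqref{eq:indec} shows that $G\in\mathbf I_k\subset\mathbf A_k$. Thus $G=0$.

Countably many elements of $\bigcup_j\mathbf I_j$ therefore suffice to approximate all the sequences $(J_kf_n)$ by polynomials of the required degree. Orthogonalize these elements within each $\mathbf I_j$ and give them squared norm $1/j$. If the family is finite, enlarge it within $\mathbf I_1=\mathbf E_1$. Choose representatives that depend on finitely many variables, which is possible by density. The required properties now consist of countably many limits along $\mathcal U$. A diagonal subsequence turns them into ordinary limits.
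\end{proof}

Fix a coordinate system and put
\[
\mu:=\bigotimes_{a\in\N}N(0,1/k_a),\qquad \Gamma_{n,ab}:=\ip{\nabla Z_{n,a}}{\nabla Z_{n,b}} .
\]
From now on, $\theta\in\R^\N$ has finite support, and $\|\cdot\|_\op$ is the norm of a multilinear form on $\cH$. By hypercontractivity, $Z_{n,a}$ and the Hilbert--Schmidt norms of its derivatives are bounded in every $L^p$, $p<\infty$, uniformly in $n$. The next lemma uses the contraction calculus of \cite{NuP,NPR}.

\begin{lemma}\label{lem:flat}
For every $p<\infty$, all $a,b$ and all $j\ge2$,
\begin{equation}\label{eq:flat}
\Gamma_{n,ab}\to\delta_{ab}\quad\text{and}\quad\|\nabla^jZ_{n,a}\|_\op\to0\qquad\text{in }L^p(\gamma).
\end{equation}
Moreover, $Z_n$ converges in law to $\mu$, and for every $s\ge0$,
\begin{equation}\label{eq:mehler}
\big\|e^{sL}[e^{\ii\ip\theta{Z_n}}]-\xi_s(Z_n)\big\|_2\to0,\qquad
\xi_s(z):=\exp\sum_a\Big(\ii\theta_ae^{-k_as}z_a-\theta_a^2\,\frac{1-e^{-2k_as}}{2k_a}\Big).
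\end{equation}
\end{lemma}

\begin{proof}
Write $Z_{n,a}=I_k(g)$ and $Z_{n,b}=I_{k'}(g')$ as multiple integrals of symmetric kernels. We have $\E[I_k(g)I_l(f)I_{k-l}(f')]=k!\ip g{f\otimes f'}$. So \eqref{eq:indec} says that the operator norm of $g:\cH^{\otimes l}\to\cH^{\otimes(k-l)}$ tends to zero for $1\le l<k$. The contraction $g\otimes_lg'$ is the composition of this operator with a Hilbert--Schmidt operator of bounded norm. The same holds with $g$ and $g'$ exchanged. Hence $g\otimes_lg'\to0$ for $1\le l\le\min(k,k')$, except when $l=k=k'$.

By the product formula, $\Gamma_{n,ab}$ is a fixed linear combination of the multiple integrals of these contractions. The exceptional term is its mean $k_a\E[Z_{n,a}Z_{n,b}]$. This proves the first limit in $L^2$.

For the second, let $2\le j\le k$, and let $A$ be the matrix with entries $\ip{\nabla\partial_{\mathbf i}Z_{n,a}}{\nabla\partial_{\mathbf i'}Z_{n,a}}$, indexed by $\mathbf i,\mathbf i'\in\N^{j-1}$. Then $\|\nabla^jZ_{n,a}\|_\op^2\le\|A\|_\op\le\|A\|_{\rm HS}$. The product formula gives
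\[
\E\|A\|_{\rm HS}^2\le C_k\sum_{l=1}^{k-j+1}\|g\otimes_lg\|_{\rm HS}^2\longrightarrow0 .
\]
The moment bounds extend both limits to every $L^p$.

The function $\xi_s$ solves $\partial_s\xi_s=\sum_a(\partial_a^2-k_az_a\partial_a)\xi_s$. Since $LZ_{n,a}=-k_aZ_{n,a}$, the chain rule gives
\[
(L-\partial_s)[\xi_s(Z_n)]=\sum_{a,b}\partial_a\partial_b\xi_s(Z_n)\,(\Gamma_{n,ab}-\delta_{ab}).
\]
We have $|\partial_a\partial_b\xi_s|\le e^{-2s}|\theta_a\theta_b|$. By Duhamel's formula, the norm in \eqref{eq:mehler} is at most $\frac12\sum_{a,b}|\theta_a\theta_b|\,\|\Gamma_{n,ab}-\delta_{ab}\|_2$, uniformly in $s$. This proves \eqref{eq:mehler}. Letting $s\to\infty$ in the same bound gives convergence of the characteristic functions of $Z_n$.
\end{proof}

\section{Limits of gradients and observations}\label{sup:limits}

For $f\in\mathbb D^{1,2}$, define the projected gradient
\[
\mathsf D_nf:=\big(\ip{\nabla f}{\nabla Z_{n,a}}\big)_{a\in\N}.
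\]
Suppose that $(f_n)$ is bounded in $\mathbb D^{1,2}$. By H\"older's inequality, each coordinate of $\mathsf D_nf_n$ is bounded in $L^{3/2}$, and so is its product with any fixed polynomial in $Z_n$. Thus $(Z_n,\mathsf D_nf_n)$ is tight in $\R^\N\times\R^\N$, and expectations of such products pass to limits in law.

Let $Z\sim\mu$, and write $z_{\le r}$ for the first $r$ coordinates of $z$. A \emph{test function} is a function $w(z_{\le j})$ with $j\in\N$ and $w\in C_c^\infty(\R^j)$. A field $v\in L^2(\mu;\ell^2)$ is a \emph{gradient field} if it is a limit in this space of gradients of test functions. A field $u\in L^2(\mu;\ell^2)$ is \emph{$\kappa$-monotone} if there are functions $\Phi_r:\R^r\to\R$ such that $\Phi_r-\frac\kappa2|\cdot|^2$ is convex, $\Phi_r(Z_{\le r})$ is integrable, and
\begin{equation}\label{eq:epsr}
\varepsilon_r:=\big\|\nabla\Phi_r(Z_{\le r})-(Z+u(Z))_{\le r}\big\|_2\longrightarrow0 .
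\end{equation}

\subsection{General potentials}

\begin{lemma}\label{lem:gradient}
Let $(f_n)$ be centered and bounded in $\mathbb D^{1,2}$, and suppose that $(Z_n,\mathsf D_nf_n)\to(Z,V)$ in law. Then $\E|V|^2<\infty$, and $v(Z):=\E[V\mid Z]$ defines a gradient field. If $\|f_n\|_2\to0$, then $v=0$. The converse holds if the coordinate system represents $(f_n)$.
\end{lemma}

\begin{proof}
The sum $\sum_{a\le r}(\mathsf D_nf_n)_a^2$ is at most $|\nabla f_n|^2$ times the largest eigenvalue of $(\Gamma_{n,ab})_{a,b\le r}$. This eigenvalue tends to one in probability. By Fatou's lemma, $\E|V|^2\le\sup_n\|\nabla f_n\|^2$.

Put $\partial_a^*=k_az_a-\partial_a$. For a polynomial $p$, Gaussian integration by parts gives
\[
\E\big[(\mathsf D_nf_n)_a\,p(Z_n)\big]=\E\Big[f_n\Big(k_aZ_{n,a}p(Z_n)-\sum_b\partial_bp(Z_n)\Gamma_{n,ab}\Big)\Big].
\]
By \eqref{eq:flat}, $\E[f_n\,\partial_a^*p(Z_n)]\to\E[V_ap(Z)]$. Every polynomial is a constant plus a finite sum of polynomials $\partial_a^*p$. Hence $\lim_n\E[f_np(Z_n)]$ exists for every $p$, and its absolute value is at most $\sup_n\|f_n\|_2\,\|p\|_{L^2(\mu)}$. So there is a centered $F\in L^2(\mu)$ with
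\begin{equation}\label{eq:F}
\E[f_np(Z_n)]\to\int Fp\,d\mu,\qquad \int v_a\,p\,d\mu=\int F\,\partial_a^*p\,d\mu .
\end{equation}

Let $(H^\mu_\alpha)$ be the orthonormal Hermite basis of $L^2(\mu)$, and let $F_\alpha$ be the coefficients of $F$. We have $\partial_a^*H^\mu_\alpha=\sqrt{k_a(\alpha_a+1)}\,H^\mu_{\alpha+e_a}$. Therefore \eqref{eq:F} gives
\begin{equation}\label{eq:hermite}
v=\sum_\alpha F_\alpha\nabla H^\mu_\alpha\quad\text{in }L^2(\mu;\ell^2),\qquad
\int|v|^2d\mu=\sum_\alpha F_\alpha^2\sum_ak_a\alpha_a .
\end{equation}
Multiplying finite partial sums by smooth cutoffs shows that $v$ is a gradient field. Also, $v=0$ if and only if $F=0$.

If $\|f_n\|_2\to0$, then $F=0$ by \eqref{eq:F}. Conversely, suppose that $F=0$ and that $(f_n)$ is represented. The part of $f_n$ above degree $k$ has norm at most $k^{-1/2}\|\nabla f_n\|$. So for every $\varepsilon>0$ there is $p$ with $\limsup_n\|f_n-p(Z_n)\|_2\le\varepsilon$. Since $\E[f_np(Z_n)]\to0$, we get $\limsup_n\|f_n\|_2\le\varepsilon$.
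\end{proof}

\subsection{Potentials of optimal maps}

In general, $V$ contains randomness beyond $Z$. Convexity excludes this.

\begin{lemma}\label{lem:convex}
Let $0\le\kappa\le1$, and let $\phi_n$ be regular potentials of maps in $\cT(\kappa,B)$. Suppose that the coordinate system represents $(\phi_n)$ and that $(Z_n,\mathsf D_n\phi_n)\to(Z,U)$ in law. Then $U=u(Z)$ almost surely, for a $\kappa$-monotone field $u$.
\end{lemma}

\begin{proof}
Fix $\theta$, put $\omega=\ip\theta{Z_n}$, and write $Df=\ip{\nabla f}{\nabla\omega}$. Integration by parts gives $\E[Df]=-\E[fL\omega]$. For every regular potential $\phi$,
\begin{equation}\label{eq:second}
\begin{aligned}
D^2\phi&=\nabla^2\phi[\nabla\omega,\nabla\omega]+\nabla^2\omega[\nabla\phi,\nabla\omega]\\
&\ge-(1-\kappa)|\nabla\omega|^2-\|\nabla^2\omega\|_\op|\nabla\omega||\nabla\phi| .
\end{aligned}
\end{equation}
In this proof, $C$ may depend on $\theta$, $B$ and the coordinate system, but not on $n$, $\phi$, $s$ or $\varepsilon$. By \eqref{eq:second}, the negative part of $D^2\phi$ has expectation at most $C$. Also $|\E D^2\phi|=|\E[D\phi\,L\omega]|\le C$. Hence $\E|D^2\phi|\le C$.

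\emph{Measurability.} Let $0<s<1$ and $f=\phi_n-e^{sL}\phi_n$. Both terms are regular, so $\E|D^2f|\le C$. Since $(1-e^{-ks})^2\le ks$, we have $\|f\|_2^2\le sB^2$. Let $\beta$ be the projection of $\R$ onto $[-\varepsilon,\varepsilon]$. Integration by parts applied to $\beta(f)Df$ gives
\[
\E\big[(Df)^2\mathbf 1_{|f|<\varepsilon}\big]=-\E\big[\beta(f)\,(D^2f+Df\,L\omega)\big]\le C\varepsilon .
\]
By the H\"older and Chebyshev inequalities,
\[
\E|Df|\le C\varepsilon^{1/2}+\|Df\|_{3/2}\,\gamma(|f|\ge\varepsilon)^{1/3}\le C\varepsilon^{1/2}+C(s/\varepsilon^2)^{1/3}.
\]
The choice $\varepsilon=s^{1/4}$ yields $\E|D\phi_n-De^{sL}\phi_n|\le Cs^{1/8}$.

Now choose $k$ with $e^{-ks}B\le s$. The part of $e^{sL}\phi_n$ above degree $k$ then has gradient of norm at most $s$. Since $(\phi_n)$ is represented, the remaining part is asymptotically within $s/\sqrt k$, in $L^2$, of some $p(Z_n)$ of degree at most $k$. Hence
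\[
\limsup_n\big\|\nabla e^{sL}\phi_n-\nabla[p(Z_n)]\big\|\le2s .
\]
By \eqref{eq:flat}, $D[p(Z_n)]-\partial_\theta p(Z_n)\to0$ in $L^1$. Passing to the limit in law gives $\E|\ip\theta U-\partial_\theta p(Z)|\le Cs^{1/8}$. As $s$ and $\theta$ are arbitrary, $U$ is almost surely a function $u(Z)$.

\emph{Convexity.} Let $F$ be the function in \eqref{eq:F} for $f_n=\phi_n$, and put $F_r=\E[F(Z)\mid Z_{\le r}]$. By \eqref{eq:hermite}, $F_r$ has weak gradient $\E[u(Z)_{\le r}\mid Z_{\le r}]$ on $\R^r$. By martingale convergence, $\Phi_r=\frac12|\cdot|^2+F_r$ satisfies \eqref{eq:epsr}.

Let $\theta\in\R^r$ and $0\le\zeta\in C_c^\infty(\R^r)$, and write $\partial_\theta^*=\sum_a\theta_a\partial_a^*$. Integration by parts and \eqref{eq:flat} give
\[
\E[\zeta(Z_n)D^2\phi_n]=-\E\big[D\phi_n\,\big(\zeta(Z_n)L\omega+D[\zeta(Z_n)]\big)\big]\longrightarrow\int\partial_\theta F_r\ \partial_\theta^*\zeta\,d\mu .
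\]
By \eqref{eq:second} and \eqref{eq:flat}, this limit is at least $-(1-\kappa)|\theta|^2\int\zeta\,d\mu$. Thus $\partial_\theta^2\Phi_r\ge\kappa|\theta|^2$ in the sense of distributions for every $\theta$. It follows that $\Phi_r-\frac\kappa2|\cdot|^2$ has a convex version.
\end{proof}

\subsection{Noisy outputs}

For $\rho=(1+\sigma^2)^{-1/2}$, define the bounded statistic
\begin{equation}\label{eq:statistic}
g^\sigma_{n,\theta}(y):=\exp\Big(\ii\sum_a\theta_a\rho^{-k_a}Z_{n,a}(\rho y)\Big).
\end{equation}

\begin{lemma}\label{lem:observation}
Let $(f_n)$ and $(h_n)$ be bounded in $\mathbb D^{1,2}$, and suppose that $(Z_n,\mathsf D_nf_n,\mathsf D_nh_n)\to(Z,U,V)$ in law. Then
\[
\Lambda^\sigma_{I+\nabla f_n}\big(g^\sigma_{n,\theta},\nabla h_n\big)\longrightarrow
\ii\,c_\theta\,\E\big[\ip\theta V\,e^{\ii\ip\theta{Z+U}}\big],
\qquad c_\theta:=\exp\Big(-\sum_a\theta_a^2\,\frac{\rho^{-2k_a}-1}{2k_a}\Big).
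\]
\end{lemma}

\begin{proof}
Put $u=\nabla f_n(X)$, $v=\nabla h_n(X)$, $U_n=\mathsf D_nf_n(X)$ and $V_n=\mathsf D_nh_n(X)$. Fix $M\ge1$ and let $E_n=\{|u|+|v|\le M\}$. This event depends on $X$ only, and its complement has probability at most $C/M^2$. The complement contributes at most $C/M$ to \eqref{eq:Lambda}, and at most $CM^{-2/3}$ to $\E[\ip\theta{V_n}e^{\ii\ip\theta{Z_n+U_n}}]$. It therefore suffices to compare the contributions of $E_n$ for fixed $M$. Below, $o(1)$ denotes a term whose restriction to $E_n$ tends to zero in $L^2$.

Let $X'=\rho(X+\sigma W)$, which has law $\gamma$. Differentiating \eqref{eq:statistic}, we see that the contribution of $E_n$ to \eqref{eq:Lambda} is $\ii\,\E[\mathbf 1_{E_n}\beta_ne^{\ii\alpha_n}]$, where
\[
\alpha_n=\sum_a\theta_a\rho^{-k_a}Z_{n,a}(X'+\rho u),\qquad
\beta_n=\sum_a\theta_a\rho^{1-k_a}\ip{\nabla Z_{n,a}(X'+\rho u)}v .
\]
Taylor's formula for the polynomial $Z_{n,a}$ and \eqref{eq:flat} give
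\begin{align*}
Z_{n,a}(X'+\rho u)&=Z_{n,a}(X')+\rho\ip{\nabla Z_{n,a}(X')}u+o(1),\\
\ip{\nabla Z_{n,a}(X'+\rho u)}v&=\ip{\nabla Z_{n,a}(X')}v+o(1).
\end{align*}
The components of $\nabla Z_{n,a}$ lie in $\cE_{k_a-1}$. By Mehler's formula, the conditional mean of $\ip{\nabla Z_{n,a}(X')}u$ given $X$ is $\rho^{k_a-1}U_{n,a}$. By the Poincar\'e inequality in $W$, its conditional variance on $E_n$ is at most $M^2\,\E[\|\nabla^2Z_{n,a}(X')\|_\op^2\mid X]$. The same holds with $v$ and $V_n$. Hence
\[
\alpha_n=\sum_a\theta_a\rho^{-k_a}Z_{n,a}(X')+\ip\theta{U_n}+o(1),\qquad \beta_n=\ip\theta{V_n}+o(1).
\]
Finally, apply \eqref{eq:mehler} with $e^{-s}=\rho$ and with $\theta_a\rho^{-k_a}$ in place of $\theta_a$. It gives
\[
\E\Big[\exp\Big(\ii\sum_a\theta_a\rho^{-k_a}Z_{n,a}(X')\Big)\,\Big|\,X\Big]=c_\theta\,e^{\ii\ip\theta{Z_n(X)}}+o(1).
\]
Since $\mathbf 1_{E_n}\ip\theta{V_n}$ is bounded in $L^2$, we conclude that
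\[
\E\big[\mathbf 1_{E_n}\beta_ne^{\ii\alpha_n}\big]-c_\theta\,\E\big[\mathbf 1_{E_n}\ip\theta{V_n}e^{\ii\ip\theta{Z_n+U_n}}\big]\longrightarrow0 .
\]
Letting $n\to\infty$ and then $M\to\infty$ proves the lemma.
\end{proof}

\section{Uniqueness in the limiting Gaussian space}\label{sup:unique}

The degrees $k_a$ may be unbounded, in which case $\ell^2$ is larger than the Cameron--Martin space of $\mu$. We therefore argue directly from the finite-dimensional functions $\Phi_r$. The first lemma follows the usual strong-convexity argument for the stability of optimal maps; compare \cite{MBNW}. The second is its linearized counterpart, for maps that need not be differentiable.

\begin{lemma}\label{lem:unique}
Let $\kappa>0$, and let $u$ and $u'$ be $\kappa$-monotone. If $Z+u(Z)$ and $Z+u'(Z)$ have the same law, then $u=u'$.
\end{lemma}

\begin{proof}
By the gluing lemma, there are $Z,Z'\sim\mu$ with $Z+u(Z)=Z'+u'(Z')$ almost surely. Put $\Delta=(Z'-Z)_{\le r}$. Let $\Phi_r,\varepsilon_r$ and $\Phi_r',\varepsilon_r'$ correspond to $u$ and $u'$. Since $Z$ and $Z'$ have the same law, strong convexity gives
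\begin{align*}
0&=\E[\Phi_r(Z'_{\le r})-\Phi_r(Z_{\le r})]\ge\E\ip{\nabla\Phi_r(Z_{\le r})}\Delta+\tfrac\kappa2\E|\Delta|^2,\\
0&=\E[\Phi'_r(Z_{\le r})-\Phi'_r(Z'_{\le r})]\ge-\E\ip{\nabla\Phi'_r(Z'_{\le r})}\Delta+\tfrac\kappa2\E|\Delta|^2 .
\end{align*}
Adding these and using \eqref{eq:epsr} yields $\kappa\|\Delta\|_2\le\varepsilon_r+\varepsilon_r'$. Letting $r\to\infty$ gives $Z=Z'$, and hence $u(Z)=u'(Z)$.
\end{proof}

\begin{lemma}\label{lem:linearized}
Let $\kappa>0$, let $u$ be $\kappa$-monotone, and let $v$ be a gradient field. If
\begin{equation}\label{eq:divfree}
\E\big[\ip\theta{v(Z)}\,e^{\ii\ip\theta{Z+u(Z)}}\big]=0\qquad\text{for every }\theta,
\end{equation}
then $v=0$.
\end{lemma}

\begin{proof}
Let $G_r\sim N(0,r^{-2}I_r)$ be independent of $Z$, and put
\[
Y_r=(Z+u(Z))_{\le r}+G_r,\qquad v^{(r)}=v(Z)_{\le r}.
\]
The vector measure $\E[v^{(r)}\mathbf 1_{Y_r\in dy}]$ on $\R^r$ has a smooth integrable density. By \eqref{eq:divfree}, the Fourier transform of its divergence vanishes. Consequently
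\begin{equation}\label{eq:test}
\E\ip{\nabla f(Y_r)}{v^{(r)}}=0\qquad\text{for every bounded Lipschitz }f:\R^r\to\R .
\end{equation}
For compactly supported $f$ this is an integration by parts, and cutoffs give the general case.

Let $R_r$ be the gradient of the convex conjugate of $\Phi_r$. It is $\kappa^{-1}$-Lipschitz, and $R_r(\nabla\Phi_r(z))=z$ for almost every $z$. Hence
\begin{equation}\label{eq:inverse}
\|R_r(Y_r)-Z_{\le r}\|_2\le\kappa^{-1}(\varepsilon_r+r^{-1/2})\longrightarrow0 .
\end{equation}
Since $Y_r$ has a density, $M_r:=\nabla R_r(Y_r)$ is defined almost surely. It is symmetric and satisfies $0\preceq M_r\preceq\kappa^{-1}I$.

Let $w$ be a test function and let $r$ be large. Taking $f=w\circ R_r$ in \eqref{eq:test} gives
\[
\E\ip{\nabla w(R_r(Y_r))}{M_rv^{(r)}}=0 .
\]
We subtract this from $\E\ip{v^{(r)}}{M_rv^{(r)}}$ and use \eqref{eq:inverse} to obtain
\[
\limsup_r\E\ip{v^{(r)}}{M_rv^{(r)}}\le\kappa^{-1}\|v\|_{L^2(\mu;\ell^2)}\,\|v-\nabla w\|_{L^2(\mu;\ell^2)} .
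\]
Since $v$ is a gradient field, the right side can be made arbitrarily small. As $M_r^2\preceq\kappa^{-1}M_r$, it follows that
\begin{equation}\label{eq:Mv}
\|M_rv^{(r)}\|_2\longrightarrow0 .
\end{equation}

Now fix $a\in\N$, $\lambda>0$ and a test function $w$. Taking $f(y)=\sin(\lambda y_a)\,w(R_r(y))$ in \eqref{eq:test} gives
\[
\lambda\,\E\big[\cos(\lambda Y_{r,a})\,w(R_r(Y_r))\,v_a(Z)\big]
=-\E\big[\sin(\lambda Y_{r,a})\ip{\nabla w(R_r(Y_r))}{M_rv^{(r)}}\big].
\]
The right side tends to zero by \eqref{eq:Mv}. By \eqref{eq:inverse}, we obtain
\[
\E\big[\cos\big(\lambda(Z_a+u_a(Z))\big)\,w(Z)\,v_a(Z)\big]=0 .
\]
Letting $\lambda\to0$ shows that $v_a$ is orthogonal to every test function. Thus $v=0$.
\end{proof}

\section{Proof of the stability theorem}\label{sup:stability}

\subsection{Proof of inequality (\ref{eq:lower})}

\begin{proof}
Suppose that \eqref{eq:lower} fails for some $\eta>0$ and every $C$. Then there are $T_n=I+\nabla\phi_n$ and $S_n=I+\nabla\psi_n$ in $\cT(\kappa,B)$ with
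\[
\|\phi_n-\psi_n\|_2>n\,\TV(Q_{T_n},Q_{S_n})+\eta\,\delta_n,\qquad\delta_n:=\|T_n-S_n\| .
\]
All terms are continuous in the two maps, by \eqref{eq:KL} and the Poincar\'e inequality. We may therefore assume that $\phi_n$ and $\psi_n$ are regular. Necessarily $\delta_n>0$. Put $h_n=(\psi_n-\phi_n)/\delta_n$. Then
\begin{equation}\label{eq:contra}
\|\nabla h_n\|=1,\qquad\eta\le\|h_n\|_2\le1,\qquad\TV(Q_{T_n},Q_{S_n})\le\delta_n/n .
\end{equation}
Pass to a subsequence along which $\delta_n\to\delta\in[0,2B]$, a coordinate system represents $(\phi_n)$, $(\psi_n)$ and $(h_n)$, and
\[
(Z_n,\mathsf D_n\phi_n,\mathsf D_nh_n)\to(Z,U,V)\quad\text{in law}.
\]
By Lemma~\ref{lem:convex}, $U=u(Z)$ and $U+\delta V=u'(Z)$ for $\kappa$-monotone fields $u$ and $u'$. By Lemma~\ref{lem:gradient} and \eqref{eq:contra}, $v(Z)=\E[V\mid Z]$ is a nonzero gradient field.

By \eqref{eq:path} and \eqref{eq:contra},
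\[
\Big|\int_0^1\Lambda^\sigma_{T_n+t\delta_n\nabla h_n}\big(g^\sigma_{n,\theta},\nabla h_n\big)\,dt\Big|\le\frac2n .
\]
The integrand is bounded by $1/\sigma$. For each $t$, apply Lemma~\ref{lem:observation} with $f_n=\phi_n+t\delta_nh_n$. Since $c_\theta>0$, dominated convergence gives
\begin{equation}\label{eq:limit}
\int_0^1\E\big[\ip\theta V\,e^{\ii\ip\theta{Z+U+t\delta V}}\big]\,dt=0\qquad\text{for every }\theta .
\end{equation}

If $\delta>0$, integrating in $t$ shows that $Z+u(Z)$ and $Z+u'(Z)$ have the same characteristic function. Lemma~\ref{lem:unique} gives $u=u'$, so $V=0$. If $\delta=0$, then \eqref{eq:limit} is \eqref{eq:divfree}, because $U$ is a function of $Z$. Lemma~\ref{lem:linearized} gives $v=0$. Both cases contradict $v\ne0$.
\end{proof}

\subsection{Proof of inequality (\ref{eq:upper})}

By \eqref{eq:path} and the convexity of $\cT(0,B)$, inequality \eqref{eq:upper} follows from the next proposition.

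\begin{proposition}\label{prop:score}
For every $\eta>0$ there is $C=C(B,\sigma,\eta)$ such that
\[
|\Lambda^\sigma_T(g,\nabla h)|\le C\|h\|_2+\eta\|\nabla h\|
\]
for all $T\in\cT(0,B)$, all centered $h\in\mathbb D^{1,2}$ and all Borel $g$ with values in $[-1,1]$.
\end{proposition}

\begin{proof}
Suppose not. By \eqref{eq:Lambda-bounds}, there are maps $T_n=I+\nabla\phi_n\in\cT(0,B)$ with regular potentials, functions $|g_n|\le1$, and centered $h_n$ such that
\[
\|\nabla h_n\|=1,\qquad\|h_n\|_2\to0,\qquad|\Lambda^\sigma_{T_n}(g_n,\nabla h_n)|\ge\eta .
\]
We first use half of the noise to smooth $g_n$. Put $\tau=\sigma/\sqrt2$, $\rho=(1+\sigma^2)^{-1/2}$, $\rho'=(1+\tau^2)^{-1/2}$ and $g_n'(y)=\E g_n(y+\tau W)$. The first expression in \eqref{eq:Lambda} shows that
\[
\Lambda^\sigma_{T_n}(g_n,\nabla h_n)=\Lambda^\tau_{T_n}(g'_n,\nabla h_n).
\]
Let $f_n(x)=g_n(x/\rho)$ and $f_n'(x)=g_n'(x/\rho')$. By Mehler's formula, $f_n'=e^{sL}f_n$, where $e^{-s}=\rho/\rho'<1$.

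Pass to a subsequence along which a coordinate system represents $(\phi_n)$ and $(f_n)$, and $(Z_n,\mathsf D_n\phi_n,\mathsf D_nh_n)\to(Z,U,V)$ in law. By Lemmas~\ref{lem:gradient} and~\ref{lem:convex}, $\E[V\mid Z]=0$ and $U$ is a function of $Z$. Lemma~\ref{lem:observation}, at noise level $\tau$, therefore gives
\begin{equation}\label{eq:trig}
\Lambda^\tau_{T_n}\big(g^\tau_{n,\theta},\nabla h_n\big)\to0\qquad\text{for every }\theta .
\end{equation}

Fix $0<\varepsilon<1/5$. The part of $f_n'$ above degree $k$ has norm at most $e^{-ks}$. So there is a polynomial $p$ with $\limsup_n\|f_n'-p(Z_n)\|_2\le\varepsilon$. Truncating $p$ to $[-1,1]$ does not increase this error. Multiply the truncated function by a continuous cutoff supported in a large cube, extend it periodically, and apply the Stone--Weierstrass theorem. Since $(Z_n)$ is tight, this gives a trigonometric polynomial $\zeta$ with $|\zeta|\le2$ such that $e_n:=f_n'-\zeta(Z_n)$ satisfies $\limsup_n\|e_n\|_2\le2\varepsilon$. The function $y\mapsto\zeta(Z_n(\rho'y))$ is a fixed finite linear combination of the statistics $g^\tau_{n,\theta}$. By \eqref{eq:trig}, \eqref{eq:Lambda} and Cauchy--Schwarz,
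\[
\eta\le\tau^{-1}\limsup_n\|e_n\|_{L^2(\nu_n)},
\]
where $\nu_n$ is the law of $\rho'(T_n(X)+\tau W)$.

By \eqref{eq:KL} at noise level $\tau$, we have $\KL(\nu_n\|\gamma)\le B^2/\sigma^2$. For large $n$, the set $\{|e_n|>\sqrt\varepsilon\}$ has $\gamma$-measure at most $5\varepsilon$. Since $|e_n|\le3$, inequality \eqref{eq:entropy} gives
\[
\limsup_n\|e_n\|^2_{L^2(\nu_n)}\le\varepsilon+9\,\frac{B^2/\sigma^2+\log2}{\log(1/(5\varepsilon))}.
\]
Letting $\varepsilon\to0$ gives a contradiction.
\end{proof}

\section{Proofs for the comparison of risks}\label{sup:risk}

\subsection{Two lemmas on nets}

The first lemma bounds the unpaired risk by a sum over a net. The second bounds a sum of the same form by the risk of an arbitrary paired estimator.

\begin{lemma}\label{lem:select}
Let $\cN\subset\cT(\kappa,B)$ be nonempty and countable, with $\TV(Q_S,Q_{S'})\ge c\|S-S'\|$ on $\cN$. There is an estimator $\widetilde T$ based on $n$ outputs such that, for all $T\in\cT(\kappa,B)$, $S_0\in\cN$ and $p\ge1$,
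\[
r_p(\widetilde T,T)\le\Big(1+\frac4{c\sigma}\Big)\|T-S_0\|+2\Big(\sum_{S\in\cN}\|S-S_0\|^p\,e^{-nc^2\|S-S_0\|^2/8}\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Enumerate $\cN$. For each pair $S,S'$, with $S$ listed first, choose an event $E$ with $Q_S(E)-Q_{S'}(E)=\TV(Q_S,Q_{S'})$. Say that $S$ beats $S'$ if the empirical frequency of $E$ is at least $\frac12[Q_S(E)+Q_{S'}(E)]$, and that $S'$ beats $S$ otherwise. Put
\[
\Delta(S)=\sup\{\|S'-S\|:\ S'\text{ beats }S\},\qquad\sup\emptyset=0 .
\]
Then $\|S-S'\|\le\max\{\Delta(S),\Delta(S')\}$. If $\inf\Delta>0$, let $\widetilde T$ be the first $S$ with $\Delta(S)\le2\inf\Delta$. If $\inf\Delta=0$, the first points with $\Delta\le2^{-j}$, $j\in\N$, form a Cauchy sequence, and we let $\widetilde T$ be its limit. In both cases $\|\widetilde T-S_0\|\le2\Delta(S_0)$ for every $S_0$.

Suppose that $\|S-S_0\|>2\|T-S_0\|/(c\sigma)$. By \eqref{eq:KL}, $\TV(Q_T,Q_{S_0})\le\frac14\TV(Q_S,Q_{S_0})$. By Hoeffding's inequality, $S$ beats $S_0$ with probability at most $\exp(-nc^2\|S-S_0\|^2/8)$. Finally,
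\[
\Delta(S_0)\le\frac{2\|T-S_0\|}{c\sigma}+\Big(\sum\|S-S_0\|^p\,\mathbf 1\{S\text{ beats }S_0\}\Big)^{1/p},
\]
where the sum runs over these $S$. Minkowski's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $\widehat T$ be based on $N$ pairs, and let $\cN\subset\cT(\kappa,B)$ be countable. Suppose that positive numbers $r(S)\ge r_p(\widehat T,S)$ satisfy
\begin{equation}\label{eq:separated}
\|S-S'\|\ge4\max\{r(S),r(S')\}\qquad\text{for distinct }S,S'\in\cN .
\end{equation}
Then, for every $S_0\in\cN$,
\[
\Big(\sum_{S\in\cN}\|S-S_0\|^p\,e^{-N\|S-S_0\|^2/\sigma^2}\Big)^{1/p}\le8\,r(S_0).
\]
\end{lemma}

\begin{proof}
The events $E_S=\{\|\widehat T-S\|<2r(S)\}$ are disjoint. By Markov's inequality, $P_S^{\otimes N}(E_S)\ge\frac12$. By \eqref{eq:KL} and \eqref{eq:entropy},
\[
P_{S_0}^{\otimes N}(E_S)\ge\tfrac14\,e^{-N\|S-S_0\|^2/\sigma^2}.
\]
For $S\ne S_0$, we have $\|\widehat T-S_0\|\ge\frac12\|S-S_0\|$ on $E_S$. Adding the contributions of these events to $\E_{S_0}\|\widehat T-S_0\|^p$ shows that the sum is at most $4\cdot2^p\,r(S_0)^p$.
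\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}

\begin{proof}
\emph{(P) is equivalent to (V).} Under (P), inequality \eqref{eq:lower} with $\eta=1/(2A)$ gives $\|T-S\|\le2AC\,\TV(Q_T,Q_S)$. Under (V), inequality \eqref{eq:upper} with $\eta=c/2$ gives (P).

\emph{(V) implies (R).} Put $r(T)=r_p(\widehat T,T)$ and $r_0=\inf_{\cM}r$. If $r_0=\infty$, there is nothing to prove.

Suppose that $r_0=0$, and take $S_j\in\cM$ with $r(S_j)\to0$. We have $\KL(P_I^{\otimes N}\|P_{S_j}^{\otimes N})\le NB^2/(2\sigma^2)$. By \eqref{eq:entropy}, $\|\widehat T-S_j\|\to0$ in $P_I^{\otimes N}$-probability. So $\widehat T$ is almost surely constant under $P_I^{\otimes N}$, and hence under each of the equivalent laws $P_T^{\otimes N}$. We take $\widetilde T$ equal to this constant.

Now let $0<r_0<\infty$. Build $\cN$ in stages $j=0,1,\dots$. At stage $j$, add a maximal set of maps $S\in\cM$ with $2^jr_0\le r(S)<2^{j+1}r_0$ for which \eqref{eq:separated} continues to hold. The set $\cN$ is countable, because $L^2(\gamma;\cH)$ is separable. By maximality, for every $T\in\cM$ with $r(T)<\infty$ there is $S_0\in\cN$ with
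\[
r(S_0)\le2r(T),\qquad\|T-S_0\|\le8r(T).
\]
Take $K=\lceil8/(c\sigma)^2\rceil$ and apply Lemma~\ref{lem:select} with $n=KN$. Since $nc^2/8\ge N/\sigma^2$, Lemma~\ref{lem:pack} gives
\[
r_p(\widetilde T,T)\le8\Big(1+\frac4{c\sigma}\Big)r(T)+16\,r(S_0)\le\Big(40+\frac{32}{c\sigma}\Big)r(T).
\]

\emph{(R) implies (P) under uniform integrability.} Suppose that (P) fails. Then there are $T_n,S_n\in\cM$ with $S_n-T_n=\delta_n\nabla h_n$, where $0<\delta_n\le2B$, $h_n$ is centered, $\|\nabla h_n\|=1$ and $\|h_n\|_2\to0$. For $t\in[0,1]$, let $Y_{n,t}$ be the output of the map $T_n+t\delta_n\nabla h_n$, and define the centered variable
\[
s_{n,t}=\sigma^{-1}\E\big[\ip W{\nabla h_n(X)}\mid Y_{n,t}\big].
\]
By \eqref{eq:Lambda} and Proposition~\ref{prop:score}, $\sup_t\E|s_{n,t}|\to0$. The variable $\ip W{\nabla h_n(X)}$ has the law of $|\nabla h_n(X)|$ times an independent standard normal variable. Its square is thus uniformly integrable by the assumption on \eqref{eq:UI}. By Jensen's inequality, so is $s_{n,t}^2$. Hence $\sup_t\|s_{n,t}\|_2\to0$.

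Fix $\ell>0$ and put $N_n=\lceil\ell/\delta_n^2\rceil$. Apply \eqref{eq:path} to $KN_n$ independent observations. The conditional expectation of the corresponding noise term, given all outputs, is a sum of $KN_n$ independent copies of $s_{n,t}$. Therefore
\[
\TV\big(Q_{T_n}^{\otimes KN_n},Q_{S_n}^{\otimes KN_n}\big)\le\tfrac12\,\delta_n\sqrt{KN_n}\,\sup_t\|s_{n,t}\|_2\longrightarrow0 .
\]
By the triangle inequality, every unpaired estimator based on $KN_n$ outputs has risk $r_1$ at least $(\frac12-o(1))\delta_n$ at $T_n$ or at $S_n$.

The Hellinger affinity of $P_{T_n}$ and $P_{S_n}$ is $\E\exp(-\delta_n^2|\nabla h_n|^2/(8\sigma^2))$. By uniform integrability, there is $M$ with $\E[|\nabla h_n|^2\mathbf 1_{|\nabla h_n|\le M}]\ge\frac12$ for all $n$. Since $\delta_n\le2B$, the affinity is at most $1-c_1\delta_n^2$, with $c_1>0$ independent of $n$ and $\ell$. The paired estimator that selects whichever of $T_n$ and $S_n$ has the larger likelihood on $N_n$ pairs thus has risk $r_1$ at most $\delta_ne^{-c_1\ell}$ at both maps. Property (R) would give $\frac12\le Ce^{-c_1\ell}$, which is false for large $\ell$.
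\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
The first inequality holds because a paired estimator may ignore the inputs. For the second, let $R>R_N^{\rm pair}(\cM)$, and choose a paired estimator with $r_1\le R$ on $\cM$. Let $c$ be the constant in (V), put $\lambda=\min\{1,c\sigma/\sqrt8\}$, and let $\cN$ be a maximal $(4R/\lambda)$-separated subset of $\cM$.

Given $T\in\cM$, choose $S_0\in\cN$ with $\|T-S_0\|\le4R/\lambda$. By convexity, the maps $S_0+\lambda(S-S_0)$, $S\in\cN$, belong to $\cM$, and they are $4R$-separated. Lemma~\ref{lem:pack}, applied to these maps with $r\equiv R$ and $p=1$, gives
\[
\sum_{S\in\cN}\|S-S_0\|\,e^{-N\lambda^2\|S-S_0\|^2/\sigma^2}\le\frac{8R}\lambda .
\]
Since $\lambda^2/\sigma^2\le c^2/8$, Lemma~\ref{lem:select} with $n=N$ yields
\[
r_1(\widetilde T,T)\le\frac1\lambda\Big(20+\frac{16}{c\sigma}\Big)R\qquad\text{for every }T\in\cM .
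\]
Letting $R$ decrease to $R_N^{\rm pair}(\cM)$ completes the proof.
\end{proof}

\end{document}
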